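\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[Alternating iterations for singular $M$-matrices]
{Regular Splittings of Irreducible Singular $M$-Matrices and the Speed of
Averaged Alternating Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a monotone matrix, a sweep that alternates between regular splittings
converges at least as fast as each of them. For the singular $M$-matrices of
Markov chains and Neumann problems, this comparison of asymptotic convergence
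factors is false. We show that, for irreducible singular $M$-matrices, a
comparison holds with a constant independent of the matrix if the steps are
damped, the iterates are averaged, and the error is measured in the maximum
norm weighted by the positive null vector. Let $k\geq2$ arbitrary regular
splittings be given, and suppose that some sequence of $\ell$ steps taken from
them halves every error. Then their cyclic alternation, with damping parameter
$0<\omega<1$ and averaging, halves every error within
$800\,\ell/(\omega^2(1-\omega)^{k-1})$ sweeps. For $\omega\geq1/k$ this is
sharp up to an absolute factor. Examples show that damping and averaging cannot
be omitted, and that weak regular splittings do not suffice. Averaged versions
of the comparison theorems of Varga and Wo\'znicki are also obtained.
\end{abstract}
\maketitle

\section{Introduction}
The stationary distribution of an irreducible Markov chain, and the standard
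finite difference approximation of a Neumann problem, are found by solving a
consistent linear system
\begin{equation}\label{sys}
Au=b,\qquad A\in\R^{n\times n},\quad n\geq2,
\end{equation}
in which $A$ is an irreducible singular $M$-matrix\footnote{That is,
$A=\rho(B)I-B$, where $B$ is irreducible and entrywise non-negative, and $\rho$
denotes the spectral radius.}. Large systems of this kind are commonly treated
with a \emph{splitting} $A=M-N$, where $M$ is nonsingular, and the iteration
\begin{equation}\label{single}
u^{i+1}=Tu^i+M^{-1}b,\qquad T=M^{-1}N.
\end{equation}
The splitting is \emph{regular} if $M^{-1}\geq0$ and $N\geq0$, and \emph{weak
regular} if $M^{-1}\geq0$ and $T\geq0$. The point and block Jacobi and
Gauss--Seidel methods, in any ordering, come from regular splittings.

For a monotone matrix, i.e., a nonsingular $A$ with $A^{-1}\geq0$, the choice
between two regular splittings $A=M_1-N_1=M_2-N_2$ is guided by comparison
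theorems. Varga \cite{var} proved that $N_1\leq N_2$ implies
$\rho(T_1)\leq\rho(T_2)$, and Wo\'znicki (see \cite{woz}) that
$M_1^{-1}\geq M_2^{-1}$ is enough. Benzi and Szyld \cite{benz} showed that one
need not choose at all, since the alternating iteration satisfies
\begin{equation}\label{BS}
\rho(T_2T_1)\leq\min\{\rho(T_1),\rho(T_2)\}.
\end{equation}
Under some further assumptions, Mishra \cite{mis} carried \eqref{BS} over to
proper splittings of rectangular and singular matrices with non-negative
Moore--Penrose inverse $A^\dag$. Nandi, Sahoo and Mishra \cite{nsm} studied
three-step schemes for matrices with non-negative group inverse $A^\#$.

Markov chains and Neumann problems are among the motivations of \cite{mis}.
However, for the matrix in \eqref{sys}, both $A^\dag$ and $A^\#$ annihilate a
positive vector, so neither is ever non-negative. The difficulty is a real one.
Here $\rho(T)=1$, the asymptotic convergence factor is
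$\gamma(T)=\max\{|\lambda|:\lambda\neq1\text{ an eigenvalue of }T\}$, and
Kaufman \cite{kau} observed that Varga's theorem fails for $\gamma$. So does
\eqref{BS}; see Example \ref{neu}. Comparison theorems for $\gamma$ have been
proved under hypotheses of other kinds. Marek and Szyld \cite{ms} change the
partial order. Song \cite{song} works with quasi-regular and quasi-nonnegative
splittings, a framework later used for alternating schemes (see \cite{ss} and
its references). Gemignani and Poloni \cite{gp} treat modified splittings of
Hessenberg matrices. We know of no result that bounds the speed of an
alternating iteration for \eqref{sys} by that of its constituents, assuming
only that the splittings are regular.

\emph{Our aim is to prove such a result, with a constant that depends neither
on $A$ nor on the splittings.} Instead of $\gamma$, we count the steps needed
to halve the distance to the solution set in a weighted maximum norm, and we
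allow the iterates to be averaged. Given regular splittings $A=M_j-N_j$,
$1\leq j\leq k$, one \emph{sweep} of the damped alternating iteration is
\begin{equation}\label{alt}
u^{i+j/k}=u^{i+(j-1)/k}+\omega M_j^{-1}\bigl(b-Au^{i+(j-1)/k}\bigr),
\qquad j=1,\dots,k.
\end{equation}
The scheme of \cite{benz} is the case $k=2$, $\omega=1$. Suppose that some
sequence of $\ell$ steps, taken from the $k$ splittings in any order, halves
every error. We prove that for $k\geq2$ and $0<\omega<1$, the arithmetic mean
of the iterates of \eqref{alt} does the same after at most
\[
\frac{800\,\ell}{\omega^2(1-\omega)^{k-1}}
\]
sweeps. Thus one fixed scheme competes with the best splitting, and even with
the best way of switching between the splittings. The bound is sharp up to an
absolute factor when $\omega\geq1/k$. In particular, and in contrast with the
monotone case, alternating many splittings with a fixed $\omega$ can be
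exponentially worse in $k$ than using any one of them. The choice $\omega=1/k$
reduces the bound to $O(k^2\ell)$ sweeps.

Section 2 fixes the notation and the measure of speed. Section 3 gives
analogues of the theorems of Varga and Wo\'znicki. They cover the undamped
two-step scheme when $(M_1+M_2-A)^{-1}\geq0$, because its induced splitting is
then regular. The general case needs a different argument and is treated in
Section 4, together with a better bound for $M$-splittings and examples on
sharpness and on the hypotheses. Section 5 summarizes the results.

\section{Prerequisites}
Inequalities between matrices or vectors are entrywise. The $i$th component of
a vector $x$ is $x(i)$, and $\|x\|=\max_i|x(i)|$. We write $\one$ for the
vector of ones and $\one_Y$ for the indicator vector of an index set $Y$. A
matrix $T$ is \emph{stochastic} if $T\geq0$ and $T\one=\one$.

\subsection{Singular $M$-matrices}
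From now on, $A$ is an irreducible singular $M$-matrix of order $n\geq2$.

\begin{thm}\label{bp}{\rm(Theorem 4.16, \cite{bp}, Chapter 6)}
The matrix $A$ has rank $n-1$, and there are vectors $v>0$ and $\pi>0$ with
$Av=0$ and $\pi^TA=0$. Every proper principal submatrix of $A$ is a nonsingular
$M$-matrix, and so has a non-negative inverse.
\end{thm}

Following Schneider \cite{sch}, $A=M-N$ is an \emph{$M$-splitting} if $M$ is a
nonsingular $M$-matrix and $N\geq0$. Such a splitting is regular.
Post-multiplying $A$, $M$ and $N$ by $\operatorname{diag}(v)$ preserves all
three classes of splittings and changes $T$ by a diagonal similarity.
\emph{We therefore assume that $A\one=0$.} The iteration matrix of a weak
regular splitting is then stochastic. This scaling is used only in the
analysis; the iterations do not require $v$.

\subsection{Measuring the speed}
Put
\[
d(x)=\min_{c\in\R}\|x-c\one\|=\tfrac12\bigl(\max_ix(i)-\min_ix(i)\bigr).
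\]
If $u^*$ solves \eqref{sys}, then $d(u-u^*)$ is the distance from $u$ to the
solution set. In the original scaling, it is the distance in the norm
$\max_i|x(i)|/v(i)$. For a stochastic matrix $T$, define
\[
\tau(T)=\sup_{d(x)>0}\frac{d(Tx)}{d(x)},\qquad
\kappa(T)=\sup_{d(x)>0}\frac{d(x)}{\|(I-T)x\|}.
\]
The first is Dobrushin's ergodicity coefficient. The second is finite exactly
when all fixed vectors of $T$ are constant, and it then agrees within a factor
$2$ with Seneta's condition number $\tau((I-T)^\#)$; see \cite{sen}.

\begin{defn}
The \emph{halving number} $\ell(T_1,\dots,T_k)$ of stochastic matrices
$T_1,\dots,T_k$ is the least integer $\ell$ for which there is a matrix $R$
with $\tau(R)\leq1/2$ that is a convex combination of products of at most
$\ell$ of the $T_j$. Repeated factors and the empty product are allowed.
\end{defn}

This is the number of steps needed to halve the error with the best schedule
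and the best averaging. Clearly $1\leq\ell(T_1,\dots,T_k)\leq\min_j\ell(T_j)$.
The estimates in the next lemma are of a kind familiar in the theory of
averaged mixing times; see Aldous, Lov\'asz and Winkler \cite{alw}.

\begin{lem}\label{speed}
Let $T,T_1,\dots,T_k$ be stochastic, and let $\kappa(T)$ and
$\ell=\ell(T_1,\dots,T_k)$ be finite. Then\\
(a) $\tau\bigl(\frac1m(I+T+\dots+T^{m-1})\bigr)\leq2\kappa(T)/m$;\\
(b) $d(x)\leq2\ell\max_j\|(I-T_j)x\|$ for every $x$;\\
(c) $\kappa(T)/2\leq\ell(T)\leq4\kappa(T)$;\\
(d) $\tau(T^m)\leq\kappa(T)/\sqrt{\alpha(m+1)}$ if $T\geq\alpha I$ with
$0<\alpha<1$.
\end{lem}

\begin{proof}
(a) If $R_m$ denotes the mean, then
$\|(I-T)R_mx\|=\|x-T^mx\|/m\leq2d(x)/m$.

(b) Telescoping each product in $R$ gives
$\|x-Rx\|\leq\ell\max_j\|(I-T_j)x\|$. Also
$d(x)\leq d(Rx)+\|x-Rx\|\leq d(x)/2+\|x-Rx\|$.

(c) Use (b) with $k=1$, and (a) with $m=\lceil4\kappa(T)\rceil$.

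(d) Write $T=\alpha I+(1-\alpha)Q$ with $Q$ stochastic, and let $X$ be binomial
with parameters $m+1$ and $\alpha$. The binomial theorem gives
\[
T^m-T^{m+1}=\E\Bigl[\Bigl(\frac{X}{\alpha(m+1)}-1\Bigr)Q^{m+1-X}\Bigr].
\]
The scalar factor has mean zero and variance at most $1/(\alpha(m+1))$. Hence
$\|(I-T)T^mx\|\leq d(x)/\sqrt{\alpha(m+1)}$.
\end{proof}

Thus the mean of the first $m\geq4\kappa(T)$ iterates has at most half the
initial error, and restarting from it gives geometric convergence. Conversely,
no convex combination of the iterates halves every error in fewer than
$\kappa(T)/2$ steps. So $\kappa$ is the quantity to be compared.

\section{Regular \& Weak Regular Splittings}
We first note that the asymptotic convergence factor misbehaves already for a
Neumann problem with three unknowns.

\begin{ex}\label{neu}
Let $A=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}$, and let $T_1,T_2$
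be the forward and backward Gauss--Seidel matrices. Both $T_1^2$ and $T_2^2$
have rank one, so $\gamma(T_1)=\gamma(T_2)=0$. But $T_2T_1$ multiplies
$x(3)-x(2)$ by $1/4$, and $\gamma(T_2T_1)=1/4$.
\end{ex}

For $\kappa$, the theorems of Varga and Wo\'znicki hold up to an additive
constant. Moreover, only the row sums of $N$ need to be compared.

\begin{thm}\label{varga}
Let $A=M-N$ be a regular splitting and $A=U-V$ a weak regular splitting. If
$N\one\leq V\one$, or if $M^{-1}\geq U^{-1}$, then
\[
\kappa(M^{-1}N)\leq\kappa(U^{-1}V)+1.
\]
\end{thm}

\begin{proof}
Since $U^{-1}V\one=M^{-1}N\one=\one$, either hypothesis gives
$U^{-1}N\one\leq\one$. Let $y=M^{-1}Nx$. Then $Ay=N(x-y)$, and $U^{-1}N\geq0$
yields
\[
\|(I-U^{-1}V)y\|=\|U^{-1}N(x-y)\|\leq\|x-y\|.
\]
Hence $d(x)\leq d(y)+\|x-y\|\leq(\kappa(U^{-1}V)+1)\|x-y\|$.
\end{proof}

For instance, in every ordering the value of $\kappa$ for the Gauss--Seidel
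method exceeds that for the Jacobi method by at most one. The induced splitting
of \cite{benz} gives a first result on alternating iterations.

\begin{cor}\label{sgs}
Let $A=M_1-N_1=M_2-N_2$ be regular splittings with iteration matrices
$T_1,T_2$. If $W=M_1+M_2-A$ has a non-negative inverse, then
\[
\kappa(T_2T_1)\leq\min\{\kappa(T_1),\kappa(T_2)\}+1.
\]
\end{cor}

\begin{proof}
Put $B=M_1W^{-1}M_2$. Then
\[
B^{-1}=M_2^{-1}+M_2^{-1}N_2M_1^{-1}=M_1^{-1}+M_2^{-1}N_1M_1^{-1},
\]
so $T_2T_1=I-B^{-1}A$ and $B^{-1}\geq M_j^{-1}$ for $j=1,2$. Further,
$B=(W-N_2)W^{-1}(W-N_1)=A+N_2W^{-1}N_1\geq A$. So $A=B-(B-A)$ is regular, and
Theorem \ref{varga} applies.
\end{proof}

This covers the symmetric Gauss--Seidel method, for which $W$ is the diagonal
part of $A$. In general, however, an alternating iteration need not be induced
by any splitting (Example \ref{exk}). When $W$ is nonsingular, the above
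formulas show only that the induced splitting is weak regular, and Theorem
\ref{varga} is false if $A=M-N$ is merely weak regular (Example \ref{exweak}).
Hence the method of proof used in \cite{benz,mis} is not available in the
general case.

\section{Convergence Rate of Alternating Iterations}
Let $A=M_j-N_j$, $1\leq j\leq k$, be regular splittings, where $k\geq2$, and
let $T_j=M_j^{-1}N_j$. Unless stated otherwise, $0<\omega<1$. We put
\[
q=1-\omega,\qquad\theta=\omega q^{k-1}\leq\tfrac14,\qquad
\ell=\ell(T_1,\dots,T_k).
\]
The number $\ell$ is finite because the fixed vectors of $T_1$ lie in the null
space of $A$. Starting from $H_0=I$ and $B_0=0$, define
\begin{equation}\label{rec}
H_j=(qI+\omega T_j)H_{j-1},\qquad
B_j=\omega M_j^{-1}+(qI+\omega T_j)B_{j-1}.
\end{equation}
Then $H_j=I-B_jA$, and $H=H_k$ is the iteration matrix of \eqref{alt}. Our main
result is the following.

\begin{thm}\label{main}
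For any $k\geq2$ regular splittings of an irreducible singular $M$-matrix and
any $0<\omega<1$,
\[
\kappa(H)\leq\frac{200\,\ell(T_1,\dots,T_k)}{\omega^2(1-\omega)^{k-1}}
\leq\frac{800}{\omega^2(1-\omega)^{k-1}}\min_j\kappa(T_j).
\]
\end{thm}

The idea is as follows. Suppose that a vector $x$ is almost fixed by $H$. We
show that the Markov chain with generator $-A$, timed by a suitable clock,
quickly reaches both the places where $x$ is small and those where it is large
(Lemma \ref{hit}). The chain with transition matrix $H$ might conceivably jump
over one of these regions. Regularity limits this (Lemma \ref{key}), and so $x$
must be almost constant.

For a word $a=(a_1,\dots,a_r)$ with letters in $\{1,\dots,k\}$, put
\[
T_a=T_{a_1}\cdots T_{a_r},\qquad
G_a=\sum_{s=1}^rT_{a_1}\cdots T_{a_{s-1}}M_{a_s}^{-1}\geq0.
\]
Then $I-T_a=G_aA$, and $G_{ac}=G_a+T_aG_c$ for a concatenation $ac$. Write
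$a\preceq c$ if $a$ is obtained from $c$ by deleting letters. The next lemma
extends the inequality $B^{-1}\geq M_j^{-1}$ of \cite{benz} to words. It is
similar in spirit to the censoring inequality of Peres and Winkler \cite{pw}.

\begin{lem}\label{word}
We have $I-AG_a\geq0$ for every word $a$. If $a\preceq c$, then $G_a\leq G_c$.
\end{lem}

\begin{proof}
Let $S_j=I-AM_j^{-1}=N_jM_j^{-1}\geq0$. As $AT_j=S_jA$, telescoping gives
$I-AG_a=S_{a_1}\cdots S_{a_r}\geq0$. Inserting a letter $j$ between two words
$a'$ and $a''$ gives
$G_{a'ja''}-G_{a'a''}=T_{a'}M_j^{-1}(I-AG_{a''})\geq0$.
\end{proof}

To \emph{thin} a word means to keep each letter independently with probability
$\omega$. If $c$ is obtained by thinning $(j,j-1,\dots,1)$, then \eqref{rec}
shows that $\E T_c=H_j$ and $\E G_c=B_j$. We now construct the clock.

\begin{lem}\label{clock}
There is a vector $w\geq0$ with $B_kw=\one$. It satisfies
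$0\leq\omega M_j^{-1}w\leq B_jw\leq\one$ for $1\leq j\leq k$.
\end{lem}

\begin{proof}
Taking expectations in Lemma \ref{word} gives
$\omega M_j^{-1}\leq B_j\leq B_k$ and $I-AB_k\geq0$. The last matrix has the
positive left fixed vector $\pi$, so its spectral radius is $1$. By the
Perron--Frobenius theorem it fixes a vector $w\geq0$, $w\neq0$. Then $AB_kw=0$,
so $B_kw$ is a multiple of $\one$. The multiple is positive, because
$B_kw\geq\omega M_1^{-1}w$ and this vector is non-negative and nonzero.
Rescaling $w$ completes the proof.
\end{proof}

For a non-empty index set $Y$, let $h_Y$ be the solution of
\[
h_Y=0\ \text{ on }Y,\qquad Ah_Y=w\ \text{ on the complement }Y^c.
\]
By Theorem \ref{bp}, it exists and is non-negative. As the off-diagonal entries
of $A$ are non-positive, $Ah_Y\leq0$ on $Y$. Hence $Ah_Y\leq w$ everywhere. One
may think of $h_Y$ as the expected time needed to reach $Y$.

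\begin{lem}\label{hit}
Let $t=\lceil3\ell/\omega\rceil$. If $(H^t\one_{Y^c})(p)\leq1/8$ for some index
$p$, then $Y$ is non-empty and $\|h_Y\|\leq20\ell/\omega$.
\end{lem}

\begin{proof}
The set $Y$ is non-empty since $H$ is stochastic. Put $h=h_Y$ and $K=\|h\|$.
Let $c$ be obtained by thinning $t$ consecutive copies of $(k,\dots,1)$. Then
\[
\E T_c=H^t,\qquad\E G_cw=(I+H+\dots+H^{t-1})B_kw=t\one.
\]
Fix a word $a$ of length at most $\ell$. Try to match its letters in order,
using at most one letter from each copy. Each attempt succeeds with probability
$\omega$. So, with $X$ binomial with parameters $t$ and $\omega$,
\[
\Pr(a\not\preceq c)\leq\Pr(X\leq\ell-1)\leq4^{\ell-1}\E4^{-X}
\leq4^{\ell-1}e^{-9\ell/4}\leq e^{-9/4}<\tfrac18.
\]
If $a\preceq c$, then Lemma \ref{word} gives
$T_ah-T_ch=(G_c-G_a)Ah\leq G_cw$. Otherwise we use $T_ah\leq K\one$. Taking
expectations and using $h\leq K\one_{Y^c}$, we obtain
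\[
(T_ah)(p)\leq(H^th)(p)+t+K/8\leq t+K/4.
\]
On the other hand, $h-T_ah=G_aAh\leq G_aw\leq(\ell/\omega)\one$ by Lemma
\ref{clock}.

Both bounds remain true when $T_a$ is replaced by the convex combination $R$ in
the definition of $\ell$. Since $\tau(R)\leq1/2$, the components of $Rh$ differ
by at most $K/2$. Therefore $K\leq\ell/\omega+K/2+t+K/4$. The result follows
from $t\leq4\ell/\omega$.
\end{proof}

The next lemma is the decisive one. It is an algebraic form of the upcrossing
argument of martingale theory.

\begin{lem}\label{key}
Let $A=M-N$ be a regular splitting, $T=M^{-1}N$, and $\phi=Tf$ with $f\geq0$.
Let $Y,Z$ be non-empty sets such that $\phi\leq1/4$ on $Y$, $\phi\geq3/4$ on
$Z$, and $\|h_Y\|,\|h_Z\|\leq K$. Then
\[
M^{-1}w\leq(I-T)h_Z+4K(\phi+T\phi).
\]
\end{lem}

\begin{proof}
Let $\psi_1=h_Z+4K\phi$ and $\psi_2=h_Y+2K\one$, and let $\psi$ be their
componentwise minimum. From $M\phi=Nf$ we get $A\phi=Nf-N\phi\geq-N\phi$.
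Hence
\[
A\psi_1\geq w-4KN\phi\ \text{ on }Z^c,\qquad
A\psi_2=w\geq w-4KN\phi\ \text{ on }Y^c.
\]
The sets $Y$ and $Z$ are disjoint. On $Y$ we have $\psi_1\leq2K=\psi_2$, and on
$Z$ we have $\psi_2\leq3K\leq\psi_1$. So for each index $i$, either $i\notin Z$
and $\psi(i)=\psi_1(i)$, or $i\notin Y$ and $\psi(i)=\psi_2(i)$.

If $\psi(i)=\psi_r(i)$, then $(A\psi)(i)\geq(A\psi_r)(i)$, because
$\psi\leq\psi_r$ and the off-diagonal entries of $A$ are non-positive. Thus
$A\psi\geq w-4KN\phi$ everywhere. Pre-multiplying by $M^{-1}\geq0$ gives
\[
\psi-T\psi\geq M^{-1}w-4KT\phi.
\]
Finally, $h_Z\leq\psi\leq h_Z+4K\phi$, and so
$\psi-T\psi\leq h_Z+4K\phi-Th_Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The second inequality follows from Lemma \ref{speed} (c). Suppose that the
first one fails. Then there is a vector $x$ with smallest component $x(p)=0$
and largest component $1$ such that
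\begin{equation}\label{eps}
\varepsilon:=\|(I-H)x\|<\frac{\omega\theta}{400\,\ell}.
\end{equation}

\emph{Step 1: two sets that are reached quickly.} Put $x_j=H_jx$ and
$y_j=T_jx_{j-1}$. These vectors have components in $[0,1]$. Define
\[
Y=\{i:y_j(i)\leq\tfrac18\text{ for all }j\},\qquad
Z=\{i:y_j(i)\geq\tfrac78\text{ for all }j\}.
\]
Since $x_j=qx_{j-1}+\omega y_j$, we have $Hx\geq\omega q^{k-j}y_j\geq\theta y_j$
for every $j$. Hence $\one_{Y^c}\leq(8/\theta)Hx$. With $t$ as in Lemma
\ref{hit}, we have $t+1\leq5\ell/\omega$, and so
\[
(H^t\one_{Y^c})(p)\leq\frac8\theta(H^{t+1}x)(p)
\leq\frac{8(t+1)\varepsilon}{\theta}<\frac18.
\]
The same argument applies to $Z$ and $\one-x$. By Lemma \ref{hit}, $Y$ and $Z$
are non-empty and $\|h_Y\|,\|h_Z\|\leq K:=20\ell/\omega$.

Let $f_j$ be the indicator vector of $\{i:x_j(i)\geq1/2\}$, and let
$\phi_j=T_jf_{j-1}$. From $2x_{j-1}-\one\leq f_{j-1}\leq2x_{j-1}$ we get
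$\phi_j\leq1/4$ on $Y$ and $\phi_j\geq3/4$ on $Z$. Lemma \ref{key} now gives,
for $1\leq j\leq k$,
\begin{equation}\label{three}
\omega M_j^{-1}w\leq\omega(I-T_j)h_Z+4K\omega\phi_j+4K\omega T_j\phi_j.
\end{equation}

\emph{Step 2: a stopped Markov chain.} For $s\geq0$, let $j(s)=k-(s\bmod k)$.
Start at $X_0=p$. At step $s$, toss an independent coin $\xi_s$, equal to $1$
with probability $\omega$ and to $0$ otherwise. If $\xi_s=0$, put
$X_{s+1}=X_s$. If $\xi_s=1$, draw $X_{s+1}$ from row $X_s$ of $T_{j(s)}$. Let
$\mathcal F_s$ be the history before step $s$, and let $F_s$ be the event
$f_{j(s)-1}(X_{s+1})=1$. Define the stopping time
\[
\nu=1+\min\{s:F_s\text{ occurs}\},
\]
with $\nu=\infty$ if no $F_s$ occurs. Note that $\{s<\nu\}\in\mathcal F_s$.

Evaluate \eqref{three} at $X_s$ with $j=j(s)$, sum over $s<\min\{\nu,m\}$, and
take expectations. The three terms on the right are bounded as follows.

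\begin{enumerate}
\item[(i)] We have
$\omega((I-T_j)h_Z)(X_s)=\E[h_Z(X_s)-h_Z(X_{s+1})\mid\mathcal F_s]$. The sum
telescopes in expectation, and contributes at most $K$.

\item[(ii)] We have
$\omega\phi_j(X_s)=\Pr(\{\xi_s=1\}\cap F_s\mid\mathcal F_s)$. At most one $F_s$
with $s<\nu$ occurs, so the second term contributes at most $4K$.

\item[(iii)] Let $F_s'$ be the event that $\xi_s=\xi_{s+k}=1$, that the $k-1$
coins in between are $0$, and that $F_{s+k}$ occurs. As $j(s+k)=j(s)$,
\[
\Pr(F_s'\mid\mathcal F_s)=\omega^2q^{k-1}(T_j^2f_{j-1})(X_s)
=\theta\omega(T_j\phi_j)(X_s).
\]
If $F_s'$ occurs, then $\nu\leq s+k+1$, and none of
$F_{s+1}',\dots,F_{s+k-1}'$ occurs. Hence at most two of the events $F_s'$ with
$s<\nu$ occur, and the third term contributes at most $8K/\theta$.
\end{enumerate}
Put $r_s=\omega(M_{j(s)}^{-1}w)(X_s)\geq0$. Letting $m\to\infty$, we obtain
\begin{equation}\label{reward}
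\E\sum_{s<\nu}r_s\leq5K+8K/\theta.
\end{equation}

\emph{Step 3: counting rounds.} Call the steps $ki,\dots,ki+k-1$ a round.
Suppose that at time $s$ there remain $j$ steps of a round, where
$0\leq j\leq k$. By \eqref{rec},
\begin{equation}\label{cond}
\begin{split}
\E[r_s+\dots+r_{s+j-1}\mid\mathcal F_s]&=(B_jw)(X_s),\\
\E[x(X_{s+j})\mid\mathcal F_s]&=x_j(X_s).
\end{split}
\end{equation}
By Lemma \ref{clock}, the first quantity is at most $1$, and it equals $1$ for
a whole round. Let $L=\lceil\nu/k\rceil$ be the number of rounds begun before
time $\nu$. Since $\{i<L\}\in\mathcal F_{ki}$, \eqref{reward} and
$\theta\leq1/4$ give
\[
\E L=\E\sum_{s<kL}r_s\leq1+\E\sum_{s<\nu}r_s\leq6K+\frac{8K}\theta
\leq\frac{190\,\ell}{\omega\theta}.
\]
In particular, $\nu$ is finite almost surely.

At time $\nu$ there remain $j=j(\nu-1)-1$ steps of the $L$th round, and
$x_j(X_\nu)\geq1/2$ by the definition of $\nu$. So \eqref{cond} gives
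$\E x(X_{kL})\geq1/2$. But $x(X_0)=0$, and each round has transition matrix
$H$. By \eqref{eps},
\[
\E x(X_{kL})=\E\sum_{i<L}(Hx-x)(X_{ki})\leq\varepsilon\,\E L<\frac{190}{400}.
\]
This contradiction proves the theorem.
\end{proof}

Since $H\geq q^kI$, Lemma \ref{speed} translates the theorem into the following
error bounds.

\begin{cor}\label{err}
Under the assumptions of Theorem \ref{main}, let $u^*$ solve \eqref{sys}, and
put $C=200\ell/(\omega\theta)$. For every $u^0$, the iterates of \eqref{alt}
satisfy
\begin{align*}
d\Bigl(\frac1m\sum_{i=0}^{m-1}u^i-u^*\Bigr)&\leq\frac{2C}{m}\,d(u^0-u^*),\\
d(u^m-u^*)&\leq\frac{C}{\sqrt{q^k(m+1)}}\,d(u^0-u^*).
\end{align*}
So the error is halved within $4C$ sweeps with averaging, and within $4C^2/q^k$
sweeps without it. For $\omega=1/k$, these numbers are $O(k^2\ell)$ and
$O(k^4\ell^2)$.
\end{cor}

For $M$-splittings, which include the Jacobi and Gauss--Seidel methods, more is
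true. The corrections made during a sweep cannot cancel each other beyond a
fixed factor, whatever the current error is.

\begin{thm}\label{msplit}
If all $k$ splittings are $M$-splittings and $0<\omega<1$, then
\begin{equation}\label{nocancel}
\max_j\|(I-T_j)x\|\leq\frac2\theta\|(I-H)x\|\quad\text{for every }x\in\R^n.
\end{equation}
Hence $\kappa(H)\leq4\ell/\theta$ and
$\kappa(H)\leq(2/\theta)\min_j\kappa(T_j)$. In particular,
$\kappa(H)\leq8\min\{\kappa(T_1),\kappa(T_2)\}$ for $k=2$ and $\omega=1/2$.
\end{thm}

\begin{proof}
Again let $x_j=H_jx$, $y_j=T_jx_{j-1}$ and $\varepsilon=\|x_0-x_k\|$. With $i,j$
ranging over $1,\dots,k$, put
\[
\Delta=\max_{i,j}\|y_i-y_j\|,\qquad
\Gamma=\max_{i,j}\max\{\|x_{i-1}-x_{j-1}\|,\|x_{i-1}-y_j\|\}.
\]
Fix $i,j$, and let $N_+$ and $N_-$ be the entrywise maximum and minimum of
$N_i$ and $N_j$. The matrix $A+N_+$ has non-positive off-diagonal entries and
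dominates $M_i$, so it is a nonsingular $M$-matrix. From
$Ay_j=N_j(x_{j-1}-y_j)$ and the same identity for $i$, we get
\begin{align*}
(A+N_+)(y_i-y_j)={}&N_-(x_{i-1}-x_{j-1})+(N_i-N_-)(x_{i-1}-y_j)\\
&+(N_j-N_-)(y_i-x_{j-1}).
\end{align*}
The three matrices on the right are non-negative and add up to $N_+$. As
$(A+N_+)^{-1}N_+\one=\one$, it follows that $\Delta\leq\Gamma$.

Next, applying $x_j=qx_{j-1}+\omega y_j$ once around the sweep gives
\[
(1-q^k)x_{i-1}=\sum_{r=1}^k\omega q^{(i-1-r)\bmod k}\,y_r+q^{i-1}(x_0-x_k).
\]
The coefficients of the $y_r$ add up to $1-q^k$, and each is at least $\theta$.
Subtract from this identity either $(1-q^k)y_j$ or the corresponding identity
for $x_{j-1}$. In both cases a term $\theta y_j$ cancels, leaving the
difference of two non-negative combinations of the $y_r$, each of total weight
$1-q^k-\theta$. Therefore
\[
(1-q^k)\Gamma\leq(1-q^k-\theta)\Delta+\varepsilon,
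\]
and so $\Gamma\leq\varepsilon/\theta$. Finally,
$(I-T_j)x=(x_0-y_j)+T_j(x_{j-1}-x_0)$ has norm at most $2\Gamma$. This proves
\eqref{nocancel}. The bounds on $\kappa(H)$ follow from Lemma \ref{speed} (b)
and the definition of $\kappa$.
\end{proof}

In the remaining examples, indices are taken modulo $n$, and $P$ is the cyclic
shift, $(Px)(i)=x(i+1)$. The first example shows that Theorem \ref{main} is
sharp up to an absolute factor for all $k\geq2$ and $1/k\leq\omega<1$.

\begin{ex}\label{exsharp}
Let $n=4$, with indices $0,1,2,3$, and let $A=I-P$. Take
\[
M_1=\begin{bmatrix}1&-1&1&0\\0&1&-1&0\\1&0&1&-1\\-1&0&0&1\end{bmatrix},\qquad
M_1^{-1}=\begin{bmatrix}1&1&0&0\\0&1&1&1\\0&0&1&1\\1&1&0&1\end{bmatrix},
\]
and $N_2=\dots=N_k=\operatorname{diag}(0,s,0,s)$ with $s>0$. All these
splittings are regular. We have $T_1x=(x(2),x(0),x(0),x(2))^T$. So
$(T_1+T_1^2)/2$ has equal rows, and $\ell\leq\ell(T_1)\leq2$.

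As $s\to\infty$, $T_2x$ tends to $(x(1),x(1),x(3),x(3))^T$. Put
$\sigma=q^{k-1}\leq1/2$. In the limit, $H$ maps
$x=(1,\beta,-1,-\beta)^T$ to $(\alpha',\beta',-\alpha',-\beta')^T$, where
\[
\beta'=q\beta+\omega,\qquad\alpha'=\sigma(1-2\omega)+(1-\sigma)\beta'.
\]
If $\omega\geq1/2$, take $\beta=1$. Then $d(x)=1$ and
$\|(I-H)x\|=2\theta\leq4\omega\theta$. If $\omega<1/2$, take
$\beta=1+2\theta/(q(1-\sigma))$. Then $d(x)>1$, $\alpha'=1$ and
$\|(I-H)x\|=\omega(\beta-1)<8\omega\theta$. In both cases, for large finite
$s$,
\[
\kappa(H)\geq\frac1{8\omega\theta}
\geq\frac{\ell}{16\,\omega^2(1-\omega)^{k-1}}.
\]
For $\omega=1$, the choice $\beta=1$ shows that $\kappa(H)\to\infty$ as
$s\to\infty$. So damping cannot be omitted, even when $k=2$.
\end{ex}

Exponential dependence on $k$ occurs even for $M$-splittings each of which
solves the system exactly in two steps.

\begin{ex}\label{exk}
Let $n=k=2m$ with $m\geq2$, and let $A=I-P^T$. Let $N_j$ have ones in the
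positions $(j,j)$, $(j+1,j)$, $(j+m,j+m)$, $(j+m+1,j+m)$, and zeros elsewhere.
This is an $M$-splitting, and
\[
(T_jx)(j+s)=x(j)\quad(0<s<m),\qquad(T_jx)(j+m)=\frac{x(j)+x(j+m)}2.
\]
The same formulas hold with all indices of components shifted by $m$. Hence
$\tau(T_j^2)=0$.

Define $z(1)=1$, $z(s)=1-(1+q)q^{m-s}$ for $2\leq s\leq m$, and
$z(s+m)=-z(s)$. Put $z_j(i)=z(i-j)$. The vector $(qI+\omega T_j)z_{j-1}$ agrees
with $z_j$ except at the indices $j+1$ and $j+m+1$, where they differ by
$(1+q)q^{m-1}$. Since $z_k=z_0$ and $d(z_0)\geq1$, we get
\[
\|(I-H)z_0\|\leq2kq^{m-1},\qquad\kappa(H)\geq\frac{(1-\omega)^{1-k/2}}{2k}.
\]
For $\omega=1$ (with $0^0=1$), the non-constant vector $z_0$ is fixed by $H$.
The undamped scheme can then stall at a vector that does not solve
\eqref{sys}, and $H$ is not the iteration matrix of any splitting of $A$.
\end{ex}

Next we show that without averaging, the quadratic dependence on $\ell$ in
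Corollary \ref{err} cannot be improved.

\begin{ex}\label{exavg}
Let $n\geq9$, $A=I-P$, $k=2$ and $\omega=1/2$. Let $M_j$ be the identity matrix
with its $j$th diagonal entry replaced by $n$. These are $M$-splittings. The
chain $T_j$ moves from $i$ to $i+1$, except that at $j$ it stays put with
probability $1-1/n$. So every entry in column $j$ of $T_j^n$ is at least
$(1-1/n)^n\geq1/4$. Hence $\tau(T_j^{3n})\leq(3/4)^3<1/2$.

Lemma \ref{clock} gives $w\leq2\cdot\one$. Also $\one=B_2w\leq w+\frac12Pw$,
so $\Lambda=\sum_iw(i)\geq2n/3$. Extend $w$ and the chains periodically to the
integers, and choose $\Phi$ with $\Phi(i+1)-\Phi(i)=w(i)$. Then $A\Phi=-w$, so
$H\Phi=\Phi+\one$. In one step of the chain $H$, the increment of $\Phi$ lies
in $[0,4]$ and has mean $1$. Its variance is therefore at most $3$.

Put $\beta=2\pi/\Lambda\leq3\pi/n$, where $\pi$ now denotes the usual constant.
The complex vector $z=\exp(\mathrm i\beta\Phi)$ has period $n$, and Taylor's
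formula gives
\[
\|Hz-e^{\mathrm i\beta}z\|\leq\tfrac32\beta^2\leq134/n^2,\qquad
\|H^mz-e^{\mathrm im\beta}z\|\leq134m/n^2.
\]
The components of $z$ go once round the unit circle in steps of angle at most
$2\pi/3$, so they form a set of diameter at least $\sqrt3$. Projecting onto
real lines shows that the diameter for $H^mz$ is at most $\tau(H^m)$ times that
for $z$. Hence $\tau(H^m)\geq1-160m/n^2$. So each splitting alone halves the
error in $3n$ steps, while the alternation without averaging needs at least
$n^2/320$ sweeps.
\end{ex}

Finally, regular splittings cannot be replaced by weak regular ones.

\begin{ex}\label{exweak}
Let $n=2m\geq4$, $A=I-P$, $k=2$ and $\omega=1/2$. Take $M_1=I$, so that $T_1=P$
and $\ell\leq n$. Let $\Pi=\one\one^T/n$. Define $(Qx)(i)=x(0)$ for
$0\leq i<m$ and $(Qx)(i)=x(m)$ for $m\leq i<n$. For $0<\delta<1$ and large $c$,
put
\[
T_2=(1-\delta)Q+\delta\Pi,\qquad G=(I-T_2)A^\dag+c\Pi\geq I.
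\]
Then $GA=I-T_2$. If $Gr=0$, pre-multiplying by the stationary vector of $T_2$
gives $\Pi r=0$. So $r=Ay$ with $(I-T_2)y=0$, which forces $r=0$. Thus
$M_2=G^{-1}$ defines a weak regular splitting with iteration matrix $T_2$.
(This freedom in the singular case is in the spirit of \cite{benz}.)

Let $x(0)=1$, $x(i)=1-2\cdot3^{i-m}$ for $1\leq i\leq m$, and $x(i+m)=-x(i)$.
For $\delta=0$ and $0\leq i<m$, we have
$(Hx)(i)=\frac14(x(i)+x(i+1)+x(0)+x(1))$. This gives $\|(I-H)x\|=3^{1-m}$,
while $d(x)=1$. So $\kappa(H)\geq3^{m-2}$ for small $\delta$, although
$\ell\leq2m$.

Note also that $M_2^{-1}\geq M_1^{-1}$, whereas testing with $Qx$ gives
$\kappa(T_2)\geq1/\delta$. So the splitting $A=M-N$ in Theorem \ref{varga}
cannot be merely weak regular.
\end{ex}

Our proof of Theorem \ref{main} does not give an estimate like
\eqref{nocancel} for each individual vector. We leave the following question
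open.

\begin{center}
{\it Does \eqref{nocancel} hold for all regular splittings, with a constant
depending only on $k$ and $\omega$?}
\end{center}

\section{Conclusions}
Irreducible singular $M$-matrices lie outside the comparison theorems of
\cite{mis,nsm}, and \eqref{BS} fails for their asymptotic convergence factors.
When speed is measured by the number of averaged steps needed to halve the
error in the weighted maximum norm, the following results hold.

\begin{itemize}
\item The theorems of Varga and Wo\'znicki remain true for $\kappa$, up to the
additive constant $1$ (Theorem \ref{varga}). So does the theorem of Benzi and
Szyld when $(M_1+M_2-A)^{-1}\geq0$ (Corollary \ref{sgs}).

\item For arbitrary regular splittings, the damped alternating iteration is
slower than the best switching schedule by at most a factor depending on $k$
and $\omega$ (Theorem \ref{main}). For $\omega\geq1/k$, the worst case has
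exact order $\omega^{-2}(1-\omega)^{1-k}$ (Example \ref{exsharp}). A smaller
factor is valid for $M$-splittings (Theorem \ref{msplit}).

\item Without damping, the iteration can stall. Without averaging, the number
of steps can be squared. With a weak regular splitting, it can grow
exponentially (Examples \ref{exk}--\ref{exweak}).
\end{itemize}

These are worst-case guarantees, and we have not tried to optimize the absolute
constant in Theorem \ref{main}. Reducible singular $M$-matrices are not covered
by our argument.

\end{document}
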